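# Exact and Rate-Optimal Uncertainty Quantification for Kernel Methods under Unknown Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for kernel models whose inputs may depend on earlier outputs in an unknown way. The gradient perturbation regions of Csáji and Kis are exact when the inputs are independent of the noise, but under feedback their coverage can tend to zero. We construct regions that are exact for every causal feedback, kernel, true function and sample size. The noise may be conditionally symmetric, have conditional median zero, or be invariant under a known compact group. For symmetric, median-zero and exchangeable noises we also bound the size of the regions in finite samples, with no moment, mixing or stability conditions. On Sobolev and Hölder balls the bounds have the minimax order. For symmetric noises in ergodic loops, the new regions agree locally with the original ones in the limit. Finally, we show that under feedback no honest region can exclude even one fixed wrong function at a faster rate.

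## 1 Introduction

Kernel methods are often applied to data that were collected in closed loop. In autoregressive modeling, adaptive control and sequential experimentation, each input is influenced by the outputs observed before it. The mechanism responsible for this is frequently unknown to the analyst, who still has to quantify the *uncertainty* of the fitted model.

Csáji and Kis (2019) gave a solution for open-loop data, based on the Sign-Perturbed Sums (SPS) method (Csáji et al. 2015) and its extensions (Kolumbán 2016). They rank the norm of the gradient of the objective among randomly perturbed copies of it. Their main result, Theorem 2, says that the resulting region has *exact* coverage if the noise is invariant under a known compact group and is *independent of the inputs*. They left open the extension to dynamical systems, the consistency of the regions, and their finite-sample size.

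We address these three questions with a modified construction. For conditionally symmetric or median-zero noises, a single region has the following properties.

- Its coverage is *exact* under every causal feedback (Theorem 1).
- Under every such feedback, its size obeys a *finite-sample oracle inequality* that needs no moments of the noise (Theorem 2). This yields minimax rates, also for true functions outside the Hilbert space (Corollary 1).
- If the loop is ergodic and the noise has a regular density, it accepts the same local candidates as the region of Csáji and Kis, with probability tending to one (Theorem 3).

Exactness by itself could be achieved by tossing a coin, so it matters that these hold together. Theorem 4 gives exact regions under feedback for every compact group, with a size bound for exchangeable noises. Proposition 2 is a matching lower bound.

Later work on perturbation methods includes size bounds for linear and ridge regression (Szentpéteri and Csáji 2024, 2026) and exact regions for separable nonlinear models with exogenous inputs (Szentpéteri et al. 2026). Csáji and Horváth (2026) obtain honest, consistent bands for band-limited functions from i.i.d. data with finite variance. Rohde (2008) has exact, rate-optimal signed-rank tests for a fixed univariate design.

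Exact methods for dynamical systems go back at least to Campi and Weyer (2005) and are parametric. Closed-loop SPS needs a model of the controller (Csáji and Weyer 2015) or exogenous instruments (Volpe et al. 2015), and the randomization tests of Nair and Janson (2023) use the sampling policy. The closest precedent for Theorem 1 is the sign test of Campbell and Dufour (1995), which is exact under unknown feedback for a scalar instrument. The multivariate regions of Coudin and Dufour (2009) are exact when the median condition holds given all regressors, including future ones.

For kernels with adaptive inputs, the standard tools are self-normalized bounds (Abbasi-Yadkori 2012; Chowdhury and Gopalan 2017; Flynn and Reeb 2024). Their log-determinant term is unavoidable in general (Lattimore 2023; Hu and Simchi-Levi 2026). They are conservative, and they need a known sub-Gaussian constant and a known bound on the norm of the true function. Our regions need neither and have widths of the same order. We know of no earlier nonparametric regions that are both exact and rate-optimal under unknown feedback.

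## 2 Preliminaries

Let $k$ be a continuous positive-definite kernel on a Borel set $\mathcal X\subseteq\mathbb R^d$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, and $\phi(z)\doteq k(\cdot,z)$. Given inputs $x_1,\dots,x_n$, we write $f(x)\doteq(f(x_1),\dots,f(x_n))^{\mathrm T}$. Scalar functions act on vectors componentwise.

Let $K_t$ be the Gram matrix of the first $t$ inputs. For $\lambda>0$, define

$$
H_t\doteq K_t(K_t+\lambda I)^{-1},\qquad \gamma_t\doteq\log\det(I+K_t/\lambda),\qquad V_t\doteq\lambda I+\sum_{j\le t}\phi(x_j)\otimes\phi(x_j).
$$

Put $v_t\doteq\langle\phi(x_t),V_{t-1}^{-1}\phi(x_t)\rangle_{\mathcal H}$ and $\ell_t\doteq v_t/(1+v_t)$. Since $[H_t]_{ij}=\langle\phi(x_i),V_t^{-1}\phi(x_j)\rangle_{\mathcal H}$, the rank-one update formulas give

$$
[H_n]_{tt}\le\ell_t,\qquad \sum_{t\le n}\ell_t\le\sum_{t\le n}\log(1+v_t)=\gamma_n. \tag{1}
$$

By the Cauchy–Schwarz inequality, all $h\in\mathcal H$ and $g\in\mathbb R^n$ satisfy

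$$
|h(x)^{\mathrm T}g|\le\big(\|h(x)\|^2+\lambda\|h\|_{\mathcal H}^2\big)^{1/2}\,(g^{\mathrm T}H_ng)^{1/2}. \tag{2}
$$

Let $(\mathcal F_t)$ be a filtration. We write $\mathbb E_{t-1}$ for expectation under a regular conditional distribution given $\mathcal F_{t-1}$. We use the *method of mixtures* (de la Peña et al. 2004; Abbasi-Yadkori 2012) in the following form.

**Lemma 1.** *Let each $x_t$ be $\mathcal F_{t-1}$-measurable. Let $\chi_t:\mathbb R\to[0,\infty)$ be adapted, jointly measurable random functions with $\mathbb E_{t-1}\chi_t(u)\le1$ for all $u$. Then*

$$
\int\prod_{j\le t}\chi_j(z_j)\;\mathcal N(0,K_t/\lambda)(dz)
$$

*is a nonnegative supermartingale starting from $1$.*

*Proof.* The Gaussian measure is $\mathcal F_{t-1}$-measurable, and the marginal of its first $t-1$ coordinates is $\mathcal N(0,K_{t-1}/\lambda)$. Apply Tonelli's theorem. ∎

Suppose that $\xi_t$ is adapted and, given $\mathcal F_{t-1}$, is centered and confined to an interval of length $2$. By Hoeffding's lemma we may take $\chi_t(u)=\exp(u\xi_t-u^2/2)$. The supermartingale is then

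$$
M_t^\lambda(\xi)\doteq\exp\big(\tfrac12\,\xi_{1:t}^{\mathrm T}H_t\,\xi_{1:t}-\tfrac12\gamma_t\big). \tag{3}
$$

## 3 Confidence Regions under Feedback

We observe $y_t=f_*(x_t)+\varepsilon_t$ for $t=1,\dots,n$, where $f_*$ is an arbitrary measurable function. The *residuals* of a candidate $f$ are $r\doteq y-f(x)$. Thus $r=\varepsilon+\Delta$, where $\Delta\doteq f_*(x)-f(x)$.

### 3.1 Ideal Representations

A random set $\mathcal C$ of functions is *exact* at level $p$ if $\mathbb P(f_*\in\mathcal C)=p$ for every admissible system. It is *honest* if this probability is at least $p$.

Csáji and Kis cover the *ideal coefficient vector* $\alpha^*$, defined by $K_n\alpha^*=f_*(x)$ when $K_n$ is invertible. Membership in our regions depends on $f$ only through $f(x)$. Hence they contain $f_*$ if and only if they contain $\sum_t\alpha^*_tk(\cdot,x_t)$, and all coverage statements transfer to $\alpha^*$. We do not need invertibility, so inputs may repeat.

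A size bound has to take the complexity of the candidate into account. To see why, fix distinct inputs. Zero noise is symmetric, so for each $y\in\{\pm1\}^n$ an honest region contains an interpolant of $y$ with probability at least $p$. The same therefore holds when $f_*=0$ and the noise is Rademacher, and these interpolants have $\|\Delta\|^2=n$.

### 3.2 Failure of the Open-Loop Regions

Let $\psi$ be an odd, nondecreasing subgradient of an even convex loss. The main examples are $\psi(u)=u$ and $\psi(u)=\operatorname{sign}(u)$. We call $\psi(r_t)$ the $t$-th *score*. The gradient of the empirical loss in $\mathcal H$ is $-\sum_t\psi(r_t)\phi(x_t)$.

Let $\Psi_n$ be a bounded weighting operator on $\mathcal H$, computed from $x_1,\dots,x_n$. Let $\sigma_{0,t}=1$, and let $\sigma_{i,t}$, $1\le i<m$, be i.i.d. Rademacher signs. For this gradient, the sign-change construction of Csáji and Kis uses

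$$
Z_i^{\rm ol}(f)\doteq\Big\|\Psi_n\sum_{t\le n}\sigma_{i,t}\,\psi(r_t)\,\phi(x_t)\Big\|_{\mathcal H}^2,\qquad i=0,\dots,m-1.
$$

The *normalized rank* of $Z_0^{\rm ol}$ is its position in the increasing order of these $m$ numbers, divided by $m$. Ties are broken by an independent uniform permutation $\pi$. For $p=1-q/m$, with an integer $0<q<m$, the *open-loop region* $\mathcal C_p^{\rm ol}$ consists of the candidates whose normalized rank is at most $p$.

**Proposition 1.** *There is a system with a strictly positive definite kernel, distinct inputs, i.i.d. symmetric noise and causal feedback for which $\mathbb P(f_*\in\mathcal C_p^{\rm ol})\to0$, for all fixed $m$ and $q$.*

*Proof.* Take $\mathcal X=\mathbb N\times\{1,2,3\}$ and $k((c,j),(c',j'))=\mathbb I(c=c')\,(1+\mathbb I(j=j'))$. Let $f_*=0$, let the noise be Rademacher, and choose $\psi(u)=u$, $\lambda=1$ and $\Psi_n=V_n^{-1/2}$. At $f_*$ this is the kernel ridge test of Csáji and Kis, because the gradient of the regularizer vanishes there.

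In block $c=1,2,\dots$, the controller applies $(c,1)$ and $(c,2)$. It also applies $(c,3)$ if the two outputs differ. A block of length $l$ whose perturbed noises sum to $S$ contributes $l/2+S^2/(2l+4)$ to $Z_i^{\rm ol}(f_*)$.

For $i=0$, the pair $(l,S^2)$ equals $(2,4)$ or $(3,1)$ with equal probability. For $i\ge1$, we have $\mathbb E[S^2\mid l]=l$. The contributions of the complete blocks to $Z_0^{\rm ol}-Z_i^{\rm ol}$ are thus i.i.d. and bounded, with mean $1/8-1/10>0$. By the law of large numbers, the normalized rank is eventually $1$. ∎

## 4 Non-Asymptotic, Distribution-Free Framework

The construction has two components. A *matching* step replaces the inputs by a list that is fixed early, so that feedback can affect only the order in which the list is used. A *monitor* takes over when the gradient of a candidate becomes large. It keeps the region small even if the list represents the later inputs poorly.

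### 4.1 Main Assumptions

**Assumption 1.** *For some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is $\mathcal F_t$-measurable.*

This only expresses causality. The controller may be unknown, randomized, time-varying or destabilizing.

**Assumption 2.** *Given $\mathcal F_{t-1}$, the distribution of $\psi(\varepsilon_t)$ is symmetric about zero.*

Conditionally symmetric noise satisfies this for every $\psi$. In particular, the sign-change setting of Csáji and Kis is included, with $\mathcal F_t=\sigma(x,\varepsilon_1,\dots,\varepsilon_t)$. For $\psi=\operatorname{sign}$, positive and negative values only need to be equally likely, so the noise may be skewed.

The next assumption is used only for the size bound. Let $\bar\psi\doteq\tanh\circ\,\psi$.

**Assumption 3.** *There are $\kappa,L>0$ such that $|\mathbb E_{t-1}\bar\psi(\varepsilon_t+u)|\ge\kappa|u|$ for all $t$ and all $|u|\le L$.*

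The construction does not use $\kappa$ or $L$. Under Assumption 2, there are two simple sufficient conditions.

- If $\psi(u)=u$ and $\mathbb P(|\varepsilon_t|\le b\mid\mathcal F_{t-1})\ge c>0$, then $\kappa=c/\cosh^2(b+L)$ works. So *every* i.i.d. symmetric noise qualifies.
- If $\psi=\operatorname{sign}$ and the conditional density is at least $c$ on $[-L,L]$, then $\kappa=c$ works.

By monotonicity, $L$ can be increased to any $L'$ if $\kappa$ is replaced by $\kappa L/L'$.

The hyper-parameters are a level $p\in(0,1)$, integers $m\ge2$ and $1\le n_0<n$, a number $\delta\in(0,1-p]$, and a finite set $\Lambda\subset(0,\infty)$. Besides $\sigma_{i,t}$ and $\pi$, we draw Rademacher coins $c_1,\dots,c_n$ and uniform variables $U,U'$ on $[0,1]$. All of these are independent of each other and of $\mathcal F_n$, and are shared by all candidates.

### 4.2 Monitored Gradients

For a candidate $f$, the *monitor* is

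$$
E_t\doteq\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}M_t^\lambda\big(\bar\psi(r)\big),\qquad E_0=1.
$$

Let $\mathrm{Av}_t$ denote the average over the two signs of the $t$-th score, with everything else held fixed. The integral form of (3) and the inequality $\cosh u\le e^{u^2/2}$ show that

$$
\mathrm{Av}_t(E_t)\le E_{t-1} \tag{4}
$$

for every candidate and every sample.

The *alarm time* $T$ is the first $t$ with $E_t\ge1/\delta$, or $n$ if there is none. By (4), $E_t\le2E_{t-1}$, so $E_t<2/\delta$ for $t\le T$. Put $D_t\doteq(1-\delta^2E_t/2)_+$ and define the *acceptance weights*

$$
W_t\doteq1-\delta\quad(t\le T),\qquad\qquad W_t\doteq W_{t-1}\,\frac{D_t}{\mathrm{Av}_t(D_t)}\quad(t>T). \tag{5}
$$

We set $W_t=0$ if the denominator vanishes.

For $t\le T$ we have $W_t\le D_t$. By (4) and convexity, $\mathrm{Av}_t(D_t)\ge D_{t-1}$. Induction now gives $0\le W_t\le D_t\le1$ for all $t$, and the denominator can vanish only if $W_{t-1}=0$. If $W_n>0$, then $E_n<2/\delta^2$, and therefore

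$$
\bar\psi(r)^{\mathrm T}H_n\,\bar\psi(r)\le\gamma_n+2\log(2|\Lambda|/\delta^2)\qquad\text{for all }\lambda\in\Lambda. \tag{6}
$$

Formula (5) is a multiplicative Doob decomposition. Related ways of removing slack from martingale tests appear in Ramdas and Manole (2023), Fischer and Ramdas (2024), and Koning and van Meer (2025).

### 4.3 Matched Gradients

Write $\psi(r_t)=s_t\rho_t$, where $\rho_t\doteq|\psi(r_t)|$ and $s_t\in\{\pm1\}$. If $\rho_t=0$, set $s_t=c_t$. The *mark* of observation $t$ is $w_t\doteq(x_t,\rho_t)$. With $a(z,\rho)\doteq\rho\,\phi(z)$, we have $\psi(r_t)\phi(x_t)=s_t\,a(w_t)$.

We create $n-n_0$ *slots* and label them cyclically with the marks $w_1,\dots,w_{n_0}$. The *level-$j$ cells* of $\mathbb R^{d+1}$ are the finitely many half-open boxes obtained by cutting each axis at $2^{-j}\mathbb Z\cap[-j,j]$.

For $t=n_0+1,\dots,n$, observation $t$ occupies a free slot $J_t$ whose label shares a cell with $w_t$ at the deepest possible level $j\le n$. If there are several such slots, we take the first of them, and if there is none, we take the first free slot. Let $\tilde w_t$ be the label of slot $J_t$. This is a hierarchical greedy rule, as used in online matching (cf. Kanoria 2021).

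After an alarm, the rank test receives coins in place of the data: $\tilde s_t\doteq s_t$ for $t\le T$, and $\tilde s_t\doteq c_t$ for $t>T$. The *reference* function ($i=0$) and the *perturbed* functions ($1\le i<m$) are

$$
Z_i(f)\doteq\Big\|\Psi_{n_0}\sum_{t>n_0}\sigma_{i,t}\,\tilde s_t\,a(\tilde w_t)\Big\|_{\mathcal H}^2 .
$$

Let $\mathcal R(f)$ be the normalized rank of $Z_0(f)$ among them.

### 4.4 Exact Confidence

Our confidence region is

$$
\mathcal C_p\doteq\Big\{f:\ \mathcal R(f)-\frac{U'}m\le\frac p{1-\delta}\quad\text{and}\quad U<W_n(f)\Big\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every choice of the hyper-parameters,*

$$
\mathbb P(f_*\in\mathcal C_p)=p.
$$

*Proof.* All quantities are evaluated at $f_*$, so $r=\varepsilon$. Define the increasing $\sigma$-algebras

$$
\mathcal A_t\doteq\mathcal F_{t-1}\vee\sigma(c_1,\dots,c_{t-1},\rho_t).
$$

The slot $J_t$ and the event $\{t\le T\}$ are $\mathcal A_t$-measurable, as is everything computed before time $t$. By Assumption 2, $s_t$ is a fair sign given $\mathcal A_t$. Hence $\mathbb E[D_t\mid\mathcal A_t]=\mathrm{Av}_t(D_t)$. It follows that $\mathbb E[W_t\mid\mathcal A_t]=W_{t-1}$ and $\mathbb EW_t=1-\delta$.

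List the signs by slot: define $\tau^{(i)}\in\{\pm1\}^{n-n_0}$ by $\tau^{(i)}_{J_t}\doteq\sigma_{i,t}\tilde s_t$. Each slot is used exactly once, so $Z_i=F(\tau^{(i)})$ for a single function $F$. This function depends only on $\Psi_{n_0}$ and the labels, and is thus $\mathcal F_{n_0}$-measurable.

Fix a sign vector $\tau$ and let

$$
\Pi_t\doteq\prod_{n_0<j\le t}2\,\mathbb I(\tilde s_j=\tau_{J_j}).
$$

We claim that $\mathbb E[\Pi_tW_t\mid\mathcal A_t]=\Pi_{t-1}W_{t-1}$ for $t>n_0$. On $\{t\le T\}$, we have $W_t=W_{t-1}$, and $\tilde s_t=s_t$ is fair. On $\{t>T\}$, the sign $\tilde s_t=c_t$ is fair and independent of $\mathcal A_t\vee\sigma(W_t)$. This proves the claim, and iterating it gives

$$
\mathbb E\big[W_n\,\mathbb I(\tau^{(0)}=\tau)\mid\mathcal F_{n_0}\big]=2^{-(n-n_0)}\,W_{n_0}. \tag{7}
$$

Given $\mathcal F_n$, the coins and $U$, the vectors $\tau^{(1)},\dots,\tau^{(m-1)}$ are i.i.d. uniform. Since $W_n\in[0,1]$, equation (7) therefore shows that, conditionally on $\mathcal F_{n_0}$ and the event $\{U<W_n\}$, all $m$ vectors are i.i.d. uniform.

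Under this conditioning $Z_0,\dots,Z_{m-1}$ are i.i.d. So $\mathcal R$ is uniform on $\{1/m,\dots,1\}$, and $\mathcal R-U'/m$ is uniform on $[0,1]$. Consequently,

$$
\mathbb P(f_*\in\mathcal C_p)=\mathbb P(U<W_n)\,\frac p{1-\delta}=p.\qquad∎
$$

The idea behind (7) is that a predictable rearrangement preserves the law of an i.i.d. sequence, as in the predictable sampling theorem of Kallenberg (1988). The rank test and the weight never react to the same observation, which is why their acceptance probabilities multiply.

### 4.5 Size of the Regions

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $\lambda\in\Lambda$ and $\eta\in(0,1)$, and put*

$$
\Gamma\doteq\gamma_n+\log\frac{2|\Lambda|}{\delta\eta}.
$$

*With probability at least $1-3\eta$, simultaneously for all $f\in\mathcal C_p$ with $\|\Delta\|_\infty\le L$ and all $h\in\mathcal H$,*

$$
\|\Delta\|^2\le C\Big(\frac{\Gamma}{\kappa^2}+\lambda\|h\|_{\mathcal H}^2+\|e\|^2+\frac{\|e\|_1}{\kappa}\Big),\qquad e\doteq\Delta-h(x), \tag{8}
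$$

*where $C$ is an absolute constant. If $\psi(u)=u$, the last term can be replaced by $\|e\|^2/\kappa^2$.*

If $f_*-f\in\mathcal H$, we may take $h=f_*-f$, and the last two terms vanish. The proof rests on the next lemma, which turns a bound on the gradient into a bound on the error, uniformly over candidates. Its Gaussian smoothing argument follows the PAC-Bayesian approach to lower bounds for quadratic forms (cf. Oliveira 2016).

**Lemma 2.** *Let Assumption 1 hold, let $\bar\psi:\mathbb R\to[-1,1]$ be any nondecreasing function, and let $\kappa,L>0$ satisfy $\kappa L\le1$. Put $\Theta_t(u)\doteq|\bar\psi(\varepsilon_t+u)-\bar\psi(\varepsilon_t)|$. Call $t$ regular if $\mathbb E_{t-1}\Theta_t(u)\ge\kappa|u|$ for all $|u|\le L$, and let $n_{\rm irr}$ be the number of other indices.*

*With probability at least $1-2\eta$, inequality (8) holds for all $\Delta\in[-L,L]^n$ and $h\in\mathcal H$, with $\Gamma$ replaced by*

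$$
g^{\mathrm T}H_ng+\gamma_n+\log(1/\eta)+n_{\rm irr},\qquad g\doteq\bar\psi(\varepsilon+\Delta)-\bar\psi(\varepsilon).
$$

*If $\bar\psi$ is $1$-Lipschitz, the last term of (8) can be replaced by $\|e\|^2/\kappa^2$.*

*Proof.* Multiply $\varepsilon,\Delta,h,L$ by $\kappa$ and replace $\bar\psi$ by $\bar\psi(\cdot/\kappa)$. We may then assume that $\kappa=1$ and $L\le1$.

*Step 1: a minorant with quadratic mean.* For regular $t$, define

$$
B_t(u)\doteq\frac14\sum_{u'}(u')^2\,\frac{\Theta_t(u')}{\mathbb E_{t-1}\Theta_t(u')},
$$

where $u'$ runs over the numbers $\pm2^{-j}L$, $j\ge0$, in the closed interval between $0$ and $u$. For the other indices let $B_t=0$. Regularity of $t$ is an $\mathcal F_{t-1}$-measurable event.

Both $\Theta_t$ and $B_t$ vanish at zero and are nondecreasing in $|u|$ on each half-line. Write $\bar B_t(u)\doteq\mathbb E_{t-1}B_t(u)$. Summing geometric series gives

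$$
B_t(u)\le\tfrac12\min(|u|,1)\,\Theta_t(u)\le1,\qquad\quad \tfrac1{12}\min(u^2,L^2)\le\bar B_t(u)\le\tfrac13u^2, \tag{9}
$$

where the lower bound is for regular $t$.

*Step 2: two events.* For $X\in[0,1]$ we have $e^{-X}\le1-X/2$ and $e^X\le1+2X$. Let

$$
\Phi(z)\doteq\sum_t\big(\tfrac12\bar B_t(z_t/3)-B_t(z_t/3)\big).
$$

By the first inequality, Lemma 1 and Markov's inequality, with probability at least $1-\eta$,

$$
\int e^{\Phi}\,d\mathcal N(0,K_n/\lambda)\le1/\eta. \tag{10}
$$

Next, let $Y_t\doteq\int B_t\,d\mathcal N(0,\ell_t)\in[0,1]$. Since $\ell_t$ is predictable, $\mathbb E_{t-1}Y_t\le\ell_t/3$. By the second inequality, $\exp\sum_{j\le t}(Y_j-2\ell_j/3)$ is a supermartingale. Using (1), with probability at least $1-\eta$,

$$
\sum_tY_t\le\gamma_n+\log(1/\eta). \tag{11}
$$

Neither event involves $\Delta$ or $h$. The rest of the proof is deterministic on their intersection.

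*Step 3: change of measure.* Let $Q\doteq\mathcal N(h(x),H_n)$. Both $Q$ and $\mathcal N(0,K_n/\lambda)$ are supported on the range of $K_n$. Diagonalizing $K_n$ and using $h(x)^{\mathrm T}K_n^+h(x)\le\|h\|_{\mathcal H}^2$, we see that the relative entropy of $Q$ with respect to $\mathcal N(0,K_n/\lambda)$ is at most $(\lambda\|h\|_{\mathcal H}^2+\gamma_n)/2$. The variational inequality for relative entropy and (10) give

$$
\int\Phi\,dQ\le\tfrac12\big(\lambda\|h\|_{\mathcal H}^2+\gamma_n\big)+\log(1/\eta). \tag{12}
$$

Under $Q$ we can write $z_t=\Delta_t-e_t+\zeta_t$, where $\zeta_t$ is a centered Gaussian variable with variance at most $\ell_t$, by (1). The mean of three numbers lies between the smallest and the largest of them. The monotonicity of $B_t$ therefore implies

$$
\int B_t(z_t/3)\,dQ\le B_t(\Delta_t)+B_t(-e_t)+Y_t\le\tfrac12\Delta_tg_t+|e_t|+Y_t .
$$

Moreover, $|z_t|\ge|h(x_t)|$ with $Q$-probability at least $1/2$. So for regular $t$,

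$$
\int\bar B_t(z_t/3)\,dQ\ge\tfrac1{216}\min\big(h(x_t)^2,L^2\big)\ge\tfrac1{216}\big(\tfrac12\Delta_t^2-e_t^2\big).
$$

Each of the other indices has $\Delta_t^2\le1$. Substituting these bounds and (11) into (12) yields

$$
\|\Delta\|^2\le C\big(\Delta^{\mathrm T}g+\|e\|_1+\|e\|^2+\lambda\|h\|_{\mathcal H}^2+\gamma_n+\log(1/\eta)+n_{\rm irr}\big).
$$

*Step 4: the gradient term.* We have $e^{\mathrm T}g\le2\|e\|_1$, and (2) gives

$$
\Delta^{\mathrm T}g\le e^{\mathrm T}g+\big(2\|\Delta\|^2+2\|e\|^2+\lambda\|h\|_{\mathcal H}^2\big)^{1/2}(g^{\mathrm T}H_ng)^{1/2}.
$$

Young's inequality lets us absorb $\|\Delta\|^2$ into the left-hand side, which proves the first claim.

In the Lipschitz case, the rescaled function has Lipschitz constant $1/\kappa$, where $\kappa$ is the original constant. At the two places where $\|e\|_1$ appeared, use $B_t(-e_t)\le e_t^2/(2\kappa)$ and $e^{\mathrm T}g\le\|e\|\,\|\Delta\|/\kappa$ instead. ∎

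*Proof of Theorem 2.* By Assumption 2 and monotonicity, $\mathbb E_{t-1}\Theta_t(u)=|\mathbb E_{t-1}\bar\psi(\varepsilon_t+u)|\le1$. So Assumption 3 makes every index regular and implies $\kappa L\le1$.

By (3) and Markov's inequality, with probability at least $1-\eta$,

$$
\bar\psi(\varepsilon)^{\mathrm T}H_n\bar\psi(\varepsilon)\le\gamma_n+2\log(1/\eta).
$$

Every $f\in\mathcal C_p$ has $W_n(f)>0$ and thus satisfies (6). Together, these bounds give $g^{\mathrm T}H_ng\le8\Gamma$ for all $f\in\mathcal C_p$. Now apply Lemma 2. ∎

### 4.6 Ergodic Loops

We now show that, in well-behaved systems, the protection against feedback has no first-order cost.

**Assumption 4.** *The observations form an infinite sequence with the following properties.*

*(a) There is a probability measure $\nu$ on $\mathcal X\times\mathbb R$ such that $n^{-1}\sum_{t\le n}F(x_t,\varepsilon_t)\to\int F\,d\nu$ almost surely, for every $\nu$-integrable $F$. Furthermore,*

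$$
\int\psi(u)^2k(z,z)\,\nu(dz,du)>0,\qquad\int\psi(|u|+1)^2k(z,z)\,\nu(dz,du)<\infty.
$$

*(b) For some constant $I_0$, the conditional law of each $\varepsilon_t$ has a symmetric density with Fisher information at most $I_0$. If $\psi=\operatorname{sign}$, any density bounded by $I_0$ is also allowed.*

*(c) Almost surely, $\Psi_n$ converges in operator norm to a deterministic injective operator $\Psi$.*

The convergence in (a) holds for i.i.d. data, stationary ergodic data and positive Harris recurrent Markov systems. No mixing rate is required.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and fix $m$ and $p=1-q/m$. Let $n_0\to\infty$, $n_0/n\to0$ and $\delta\to0$. Build $\mathcal C_p$ and $\mathcal C_p^{\rm ol}$ from the same signs $\sigma_{i,t}$. If $\int h(z)^2\,d\nu<\infty$ and $f_n\doteq f_*+h/\sqrt n$, then*

$$
\mathbb P\big(f_n\text{ belongs to exactly one of }\mathcal C_p\text{ and }\mathcal C_p^{\rm ol}\big)\to0.
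$$

*Proof.* All quantities, including $\mathcal A_t$, now refer to $f_n$. By (a), almost surely $\sum_t\Delta_t^2=O(1)$ and $\max_t|\Delta_t|\to0$.

*Step 1: the signs are nearly fair.* Let $b_t\doteq\mathbb E[s_t\mid\mathcal A_t]$. Suppose that the conditional density $\varphi$ is symmetric with Fisher information at most $I_0$, and write $\varphi_\pm\doteq\varphi(\cdot\pm\Delta_t)$. Since $\rho_t$ is a function of $|r_t|$, Jensen's inequality gives

$$
\mathbb E_{t-1}b_t^2\le\int_0^\infty\frac{(\varphi_--\varphi_+)^2}{\varphi_-+\varphi_+}\le\int_{\mathbb R}\big(\sqrt{\varphi_-}-\sqrt{\varphi_+}\big)^2\le I_0\Delta_t^2.
$$

In the other case of (b), $|b_t|\le2I_0|\Delta_t|$. Stopping before the predictable sum $\sum\Delta_t^2$ exceeds a large constant, we get $\sum_tb_t^2=O_P(1)$.

Consequently, for $\mathcal A_t$-measurable Hilbert-space-valued $d_t$ and each $i$,

$$
\sum_t\|d_t\|^2=O_P(1)\quad\Longrightarrow\quad\max_{t\le n}\Big\|\sum_{j\le t}\sigma_{i,j}s_jd_j\Big\|=O_P(1), \tag{13}
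$$

and the same holds with $o_P(1)$ on both sides. Indeed, for $i\ge1$ the sum is a martingale, and we stop as above and use Doob's inequality. For $i=0$ there is in addition the drift $\sum b_jd_j$, which is bounded by Cauchy–Schwarz.

*Step 2: there is no alarm.* We have $\mathbb P(s_t=s\mid\mathcal A_t)=(1+b_ts)/2$ for $s=\pm1$. By (4), the process $E_t/\prod_{j\le t}(1+b_js_j)$ is a nonnegative supermartingale starting from $1$. Its denominator is at most $\exp\sum_{j\le t}b_js_j$, whose maximum is $O_P(1)$ by (13).

Thus $\max_tE_t=O_P(1)$. As $\delta\to0$, with probability tending to one we have $T=n$ and $U<W_n$.

*Step 3: the matching is accurate.* The statements in this step hold almost surely. Let $w_t^*\doteq(x_t,|\psi(\varepsilon_t)|)$, let $\nu'$ be the corresponding image of $\nu$, and fix a level $j$. For $N\in\{n_0,n\}$, we claim that only $o(N)$ indices $t\le N$ have $w_t$ and $w_t^*$ in different level-$j$ cells, and that

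$$
\sum_{t\le N}\big(\psi(r_t)-\psi(\varepsilon_t)\big)^2k(x_t,x_t)=o(N). \tag{14}
$$

By (a) and (b), the second marginal of $\nu$ has no atoms. As $\psi$ is monotone, the cells can differ only if $\varepsilon_t$ is within $|\Delta_t|$ of one of finitely many points. This gives the first claim. For (14), bound the difference of the scores by $\psi(\varepsilon_t+u)-\psi(\varepsilon_t-u)$, apply (a), and let $u\downarrow0$ using dominated convergence.

It follows that each level-$j$ cell $S$ contains the labels of $n\nu'(S)+o(n)$ slots. Uniformly in $t\le n$, it contains $t\nu'(S)+o(n)$ of the marks $w_1,\dots,w_t$.

Until some cell of positive mass runs out of free slots, each mark in a cell of positive mass is matched within its own cell. Only $o(n)$ marks lie in the other cells. So no cell of positive mass runs out before time $n-o(n)$. Hence $w_t$ and $\tilde w_t$ share a level-$j$ cell for all but $o(n)$ indices.

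Let $a_j$ be an $\mathcal H$-valued function that is constant on the level-$j$ cells. By the claims above, the average of $\|a-a_j\|_{\mathcal H}^2$ tends to $\int\|a-a_j\|_{\mathcal H}^2\,d\nu'$, both over the marks and over the labels. Since $a_j$ is bounded, the triangle inequality gives

$$
\limsup_{n\to\infty}\frac1n\sum_{t>n_0}\|a(w_t)-a(\tilde w_t)\|_{\mathcal H}^2\le4\int\|a-a_j\|_{\mathcal H}^2\,d\nu'.
$$

Such step functions, over all levels, are dense in $L^2(\nu';\mathcal H)$. The left-hand side is therefore zero. Also, $\sum_{t\le n_0}\|a(w_t)\|_{\mathcal H}^2=O(n_0)=o(n)$.

*Step 4: the ranks agree.* Put $S_i\doteq n^{-1/2}\sum_{t\le n}\sigma_{i,t}\psi(r_t)\phi(x_t)$. By (13), $S_i=O_P(1)$. By Steps 2 and 3, (13) and (c), both $(Z_i/n)^{1/2}$ and $(Z_i^{\rm ol}/n)^{1/2}$ equal $\|\Psi S_i\|_{\mathcal H}+o_P(1)$.

Let $i\ge1$. Almost surely, the conditional law of $S_i$ given the data converges to the centered Gaussian law with covariance $\int\psi(u)^2\phi(z)\otimes\phi(z)\,d\nu\ne0$. To see this, first replace $r_t$ by $\varepsilon_t$ using (14). Then apply Lindeberg's theorem to finitely many coordinates in an orthonormal basis, and control the remaining coordinates by (a).

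The limit law of $\|\Psi S_i\|_{\mathcal H}^2$ is that of a nonzero weighted sum of independent $\chi^2$ variables. It is continuous, so the conditional distribution functions converge uniformly. Since $S_0$ is determined by the data,

$$
\lim_{u\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\big|\,\|\Psi S_i\|_{\mathcal H}-\|\Psi S_0\|_{\mathcal H}\big|\le u\Big)=0.
$$

The two normalized ranks thus coincide with probability tending to one. Finally, the conditions $\mathcal R\le p$ and $\mathcal R-U'/m\le p/(1-\delta)$ disagree with probability at most $m\delta/(1-\delta)\to0$. ∎

### 4.7 General Groups and Exchangeable Noises

We finally allow every noise invariance admitted by Csáji and Kis.

**Assumption 5.** *The law of $\varepsilon$ is invariant under a known compact group $\mathcal G$ acting measurably on $\mathbb R^n$. Each $x_t$ is an unknown measurable function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ and of a random element $\omega$ that is independent of $\varepsilon$.*

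Their independence assumption is the special case $\omega=x$.

Let $Q_r$ be the law of $G(r)$, with $G$ uniform on $\mathcal G$. Let $Q_{r,t}$ be the conditional law of the $t$-th coordinate under $Q_r$, given that the earlier coordinates are $r_1,\dots,r_{t-1}$. We choose it as a measurable function of $Q_r$ and these coordinates.

Let $c(r)$ be the unique root of $\int\sum_t\tanh(z_t-c)\,Q_r(dz)=0$, and put

$$
a_t\doteq\tanh(r_t-c(r)),\qquad\mu_t\doteq\int\tanh(z-c(r))\,Q_{r,t}(dz),\qquad\xi_t\doteq a_t-\mu_t .
$$

Define the $n\times n$ matrix $A$ by $A_{tj}\doteq1/(n-j)$ for $j<t$, and $A_{tj}\doteq0$ otherwise. The monitor $E_t$ is now the average of $|\Lambda|+1$ processes. These are $M_t^\lambda(\xi)$ for $\lambda\in\Lambda$, and one more process of the form (3), with Gram matrix $A^{\mathrm T}A$ and $\lambda=1$.

Here $\mathrm{Av}_t$ averages over a new draw of $r_t$ from $Q_{r,t}$, keeping $c(r)$, $\mu_t$ and the past fixed. Set

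$$
D_t\doteq\big(1-(1-p)E_t\big)_+,\qquad W_0\doteq p,\qquad W_t\doteq W_{t-1}\frac{D_t}{\mathrm{Av}_t(D_t)},
$$

with the same convention as in (5). The region is $\mathcal C_p^{\mathcal G}\doteq\{f:U<W_n(f)\}$.

Exchangeability can identify $f_*$ only up to an additive constant. We therefore measure the error by $\Delta^\circ\doteq\Delta-(c(r)-c(\varepsilon))\mathbf 1$.

**Theorem 4.** *Under Assumption 5, $\mathbb P(f_*\in\mathcal C_p^{\mathcal G})=p$.*

*Suppose further that $\mathcal G$ is the permutation group, and fix $b,L>0$, $\lambda\in\Lambda$ and $\eta\in(0,1)$. Outside an event of probability at most $4\eta$, the following holds whenever at least three quarters of the noise terms lie in an interval of length $b$. For all $f\in\mathcal C_p^{\mathcal G}$ with $\|\Delta\|_\infty\le L$ and all $h\in\mathcal H$,*

$$
\|\Delta^\circ\|^2\le C_{b,L}\big(\Gamma'+\lambda\|h\|_{\mathcal H}^2+\|\Delta^\circ-h(x)\|^2\big),\qquad\Gamma'\doteq\gamma_n+\log\frac{2n|\Lambda|}{(1-p)\eta}.
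$$

*Proof.* Hoeffding's lemma gives (4) for the new monitor. As in Section 4.2, $0\le W_t\le D_t\le1$ for every candidate.

Since $Q_{G(r)}=Q_r$ and $\varepsilon$ is invariant, the conditional law of $\varepsilon$ given $Q_\varepsilon$ is $Q_\varepsilon$. Let $\mathcal F_t\doteq\sigma(\omega,Q_\varepsilon,\varepsilon_1,\dots,\varepsilon_t)$. Then Assumption 1 holds, and $\varepsilon_t$ has conditional law $Q_{\varepsilon,t}$. At $f_*$ we thus have $\mathrm{Av}_t=\mathbb E_{t-1}$, so $W_t$ is a martingale. The coverage probability is $\mathbb EW_n=p$.

For permutations, $\mu_t$ is the mean of $a_t,\dots,a_n$. Hence $\mu_1=0$ and $\mu_{t+1}-\mu_t=-\xi_t/(n-t)$, that is, $\mu=-A\xi$. Hardy's inequality gives $\|A\|_{\rm op}\le2$, so

$$
A^{\mathrm T}A\preceq5A^{\mathrm T}A(A^{\mathrm T}A+I)^{-1},\qquad\log\det(I+A^{\mathrm T}A)\le\operatorname{tr}(A^{\mathrm T}A)\le1+\log n.
$$

Every member of the region has $E_n<1/(1-p)$. Also, $E_n(f_*)\le1/\eta$ with probability at least $1-\eta$. In both cases (3) gives $\xi^{\mathrm T}H_n\xi\le C\Gamma'$ and $\|\mu\|^2\le C\Gamma'$. Since $H_n\preceq I$, the vector $a=\xi+\mu$ satisfies $a^{\mathrm T}H_na\le4C\Gamma'$.

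We apply Lemma 2 to the noise $\varepsilon_t-c(\varepsilon)$ and the function $\tanh$, with range $2L$ and $\kappa=1/(2\cosh^2(b+1+2L))$. By monotonicity, $|c(r)-c(\varepsilon)|\le\|\Delta\|_\infty$, so $\|\Delta^\circ\|_\infty\le2L$. The vector $g$ associated with $\Delta^\circ$ is the difference of the vectors $a$ of $f$ and $f_*$. Hence $g^{\mathrm T}H_ng\le16C\Gamma'$.

It remains to bound $n_{\rm irr}$. Whether an interval as in the statement exists is determined by $\mathcal F_0$; fix one in an $\mathcal F_0$-measurable way. As $3\tanh1>1$, the root $c(\varepsilon)$ is within distance $1$ of it. So $t$ is regular if at least half of $\varepsilon_t,\dots,\varepsilon_n$ lie in the interval.

By the inequality of Hoeffding (1963) for sampling without replacement, this fails with probability at most $e^{-(n-t+1)/8}$. A union bound shows that $n_{\rm irr}\le8\log(9/\eta)$ outside an event of probability $\eta$. ∎

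## 5 Applications

In this section we specialize the size bound and show that its rate cannot be improved. For the upper bounds, Assumptions 1–3 are in force.

### 5.1 Uncertainty Quantification for RKHS Balls

Suppose that $k(z,z)\le1$, $\|f_*\|_{\mathcal H}\le R$ and $L=2R$. Take $h=f_*-f$ in (8) and apply Cauchy–Schwarz. With probability at least $1-3\eta$, every $f\in\mathcal C_p$ with $\|f\|_{\mathcal H}\le R$ satisfies

$$
|f(z)-f_*(z)|\le C\big(\sqrt\Gamma/\kappa+\sqrt\lambda\,R\big)\,\big\|V_n^{-1/2}\phi(z)\big\|_{\mathcal H}\qquad\text{for all }z\in\mathcal X.
$$

This has the form of the sub-Gaussian band of Abbasi-Yadkori (2012), with $1/\kappa$ in place of the noise level. It holds, for instance, for Cauchy noise. Intersecting $\mathcal C_p$ with a class that contains $f_*$ does not change its coverage.

### 5.2 Uncertainty Quantification for Sobolev Kernels

Let $\mathcal X=[0,1]^d$, and let $\mathcal H$ be the Sobolev space of integer order $s>d/2$, with any equivalent norm. Let $\Lambda$ consist of the powers of two in $[n^{-2s/d},n]$, and take $\delta=1/n\le1-p$.

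**Corollary 1.** *Let $\mathcal K$ be a ball of $\mathcal H$ and $\beta=s$. If $\psi(u)=u$, then $\mathcal K$ may also be a Hölder ball of any order $\beta\in(0,s]$. If $f_*\in\mathcal K$, then under every feedback, with probability at least $1-3\eta$,*

$$
\sup_{f\in\mathcal C_p\cap\mathcal K}\ \frac1n\sum_{t=1}^n\big(f(x_t)-f_*(x_t)\big)^2\le C\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac{\log(1/\eta)}n\Big).
$$

*The constant depends only on $\mathcal H$, $\mathcal K$, $\kappa$ and $L$.*

*Proof.* We first recall why $\gamma_n\le C(n/\lambda)^{d/(2s)}$ for all inputs. Divide $\mathcal X$ into $j^d$ equal cubes. The functions whose moments of order below $s$ vanish on each cube form a closed subspace of codimension at most $Cj^d$. On this subspace, the Poincaré and Sobolev inequalities give $\|h\|_\infty\le Cj^{d/2-s}\|h\|_{\mathcal H}$.

Thus $K_n$ is the sum of a matrix of rank at most $Cj^d$ and a positive semidefinite matrix of trace at most $Cnj^{d-2s}$. As $j$ is arbitrary, the $i$-th eigenvalue of $K_n$ is at most $Cn\,i^{-2s/d}$. Therefore

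$$
\gamma_n\le\int_0^\infty\log\big(1+Cnu^{-2s/d}/\lambda\big)\,du\le C'(n/\lambda)^{d/(2s)}.
$$

Enlarge $L$ to cover the diameter of $\mathcal K$ in the supremum norm. Put $\tau=n^{-1/(2\beta+d)}$, and choose $\lambda\in\Lambda$ within a factor two of $n\tau^{2s}$.

For a ball of $\mathcal H$, take $h=f_*-f$. For a Hölder ball, extend $f_*-f$ to $\mathbb R^d$ and convolve it, at bandwidth $\tau$, with a smooth compactly supported kernel of order above $\beta$. This gives an $h$ with $\|h\|_{\mathcal H}\le C\tau^{\beta-s}$ and $\|e\|_\infty\le C\tau^\beta$. In both cases Theorem 2 yields

$$
\|\Delta\|^2\le C\big(\tau^{-d}+n\tau^{2\beta}+\log(n/\eta)\big),
$$

which implies the claim. ∎

These are the minimax estimation rates for Gaussian noise and i.i.d. inputs (Stone 1982), and no logarithmic factor is lost. The region $\mathcal C_p$ depends neither on $\beta$ nor on the radius of $\mathcal K$. Since $\mathcal H$ contains the constants, Theorem 4 gives the same rates for exchangeable noises, up to an additive constant in $f$.

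### 5.3 The Price of Feedback

With a regular open-loop design and Gaussian noise, a *single* wrong function can be rejected already at squared distance of order $n^{-4s/(4s+d)}$ (Ingster and Suslina 2003). Under feedback this is no longer possible.

**Proposition 2.** *Let $\mathcal H$ be as in Section 5.2 and let $p\in(0,1)$. There is $c>0$ such that the following holds for all large $n$. For every region that is honest at level $p$ under Assumptions 1 and 2, there is a system with $\|f_*\|_{\mathcal H}\le1$ and i.i.d. standard Gaussian noise in which, with probability at least $p/2$, the region contains the zero function and*

$$
\frac1n\sum_{t=1}^nf_*(x_t)^2\ge c\,n^{-\frac{2s}{2s+d}}.
$$

*Proof.* Choose a smooth map from $\mathcal X$ to $\mathbb R^2$ that is supported in the interior of $\mathcal X$ and whose range contains the unit circle. Place a rescaled copy of it in each of $N=j^d$ equal cubes, and stack the copies into a map $u:\mathcal X\to\mathbb R^{2N}$. The functions $f_\theta\doteq\theta^{\mathrm T}u$ satisfy

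$$
\|f_\theta\|_{\mathcal H}^2\le CN^{2s/d-1}\|\theta\|^2 .
$$

In this proof, $V_t$, $v_t$ and $\gamma_n$ refer to the feature map $u$, with $\lambda\doteq\lfloor n/N\rfloor e^{-76/p}$.

Let $\hat\theta_t\doteq V_t^{-1}\sum_{i\le t}y_iu(x_i)$. The controller visits the cubes cyclically. In the current cube it picks $x_t$ so that $u(x_t)$ is a unit vector orthogonal to $\hat\theta_{t-1}$. As $V_n$ is block diagonal,

$$
\gamma_n\ge N\log\big(1+\lfloor n/N\rfloor/\lambda\big)\ge76N/p.
$$

Draw $\theta\sim\mathcal N(0,I/\lambda)$ and let $f_*=f_\theta$. The posterior at time $t$ is $\mathcal N(\hat\theta_t,V_t^{-1})$. By orthogonality, $y_t=\sqrt{1+v_t}\,\zeta_t$, where each $\zeta_t$ is standard Gaussian and independent of the earlier data. The data therefore have the same law as in a system with true function zero and conditionally symmetric noise. So the region contains zero with probability at least $p$.

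Orthogonality and the rank-one update formula also give $\|\hat\theta_n\|_{V_n}^2=\sum_tv_t\zeta_t^2$. Since $\mathbb Ee^{-v\zeta_t^2}\le(1+v)^{-1/2}$ for $v\ge0$, the variable $\exp(\gamma_n/2-\|\hat\theta_n\|_{V_n}^2)$ has mean at most $1$. Moreover, $\|\theta-\hat\theta_n\|_{V_n}^2+\lambda\|\theta\|^2$ has mean $4N$. By Markov's inequality, with probability at least $p/2$ the region contains zero and

$$
\|\hat\theta_n\|_{V_n}^2\ge\gamma_n/2-\log(4/p),\qquad\|\theta-\hat\theta_n\|_{V_n}^2+\lambda\|\theta\|^2\le16N/p.
$$

On this event,

$$
\|f_\theta(x)\|^2=\|\theta\|_{V_n}^2-\lambda\|\theta\|^2\ge\tfrac12\|\hat\theta_n\|_{V_n}^2-16N/p\ge N,
$$

and $\|f_\theta\|_{\mathcal H}^2\le C_pN^{2s/d+1}/n$. Choose $N\asymp n^{d/(2s+d)}$ so that the last bound is at most $1$. Some fixed $\theta$ then has $\|f_\theta\|_{\mathcal H}\le1$ and gives the event conditional probability at least $p/2$. ∎

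## 6 Conclusions

We showed that exact, distribution-free confidence regions for kernel models do not require the inputs to be independent of the noise. Causality is enough, and the controller need not be known. For symmetric, median-zero and exchangeable noises, the regions have finite-sample size bounds without moment conditions, and on Sobolev balls their rate cannot be improved. For sign changes in ergodic loops, they agree locally with the open-loop regions in the limit.

Some questions remain open. Our regions are not claimed to be star convex, and efficient outer approximations that do not use $\kappa$ would be valuable. The constants in the size bounds were not optimized. Theorem 3 concerns the gradient of the loss, with regularization entering only through a convergent weighting operator. For groups other than sign changes and permutations, we proved exactness but no size bound.
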